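# Buffered but Less Aligned – The Exact Cost of a Motion Planner's Buffer on an IoU Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** An object detector is assessed by the Intersection-over-Union (IoU) of a prediction $P$ and a ground truth $G$. A motion planner works instead with $P+M$, where the convex buffer $M$ accounts for the vehicle's footprint and clearance, while the region it ought to avoid is $G+M$. We ask how much of the guarantee $\mathsf{IoU}(P,G)\ge\alpha$ survives this step. For axis-aligned boxes, all of it does. For convex objects it does not, and we determine the worst-case covered fraction of $G+M$ exactly, for every dimension $d$, threshold $\alpha$ and buffer $M$. In 2D and 3D, the worst-case IoU after buffering is exactly $1-(1-\alpha)^{1/d}$. This formula fails from dimension four on. The main tool is a sharp inequality for mixed volumes, which extends Diskant's inequality to every order and strengthens the reverse Khovanskii–Teissier inequality.

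## 1 Introduction

A safety argument for autonomous driving has to carry a guarantee on the perception module through to the motion planner. Schuster, Seferis, Burton and Cheng [1] did this for axis-aligned boxes. They proved that a prediction with IoU at least $\alpha$ covers the ground truth once it is enlarged by the factor $(2-\alpha)/\alpha$. They also showed that the planner's own buffer can take over part of this enlargement.

In this paper, we consider the situation where the buffer is already needed for another purpose. A vehicle has a footprint and must keep a clearance. The positions it has to avoid therefore form a Minkowski sum $G+M$, where $M$ is the reflected footprint plus the clearance [2]. The planner avoids $P+M$. The overlap that matters to it is thus the overlap of $P+M$ and $G+M$, whereas the measured overlap is that of $P$ and $G$.

One might expect that adding the same set to two shapes makes them more alike. We show that this is true for axis-aligned boxes, but false for convex outlines such as polygons and hulls of point clouds. Our key contribution is the *exact worst case*. The guaranteed covered fraction of $G+M$ is

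$$\min_{1\le j\le d-1}\rho_j^{\,j},\qquad\text{where }\Pr[\mathrm{Binomial}(d,\rho_j)\ge j]=\alpha .$$

It is the same for every buffer. The proof rests on a new inequality for mixed volumes (Theorem 1), which also holds for intersection numbers of divisors.

Subsequently, we pass from coverage back to the IoU. In the two dimensions relevant to detection, we obtain the sharp inequality

$$1-\mathsf{IoU}(P+M,G+M)\le\big(1-\mathsf{IoU}(P,G)\big)^{1/d},\qquad d=2,3.$$

In higher dimensions, we determine the worst-case IoU within a factor of two, and exactly when $\alpha$ is close to one.

Section 2 discusses earlier work, and Section 3 treats axis-aligned boxes. Section 4 derives the exact coverage and Section 5 the IoU bounds. We evaluate the formulas in Section 6 and conclude in Section 7. The proof of Theorem 1 is given in the appendix.

## 2 Related Work

On the perception side, the closest work is [1], where the buffer is applied to the prediction only. The IoU of two buffered boxes has been used as a matching score in tracking [3], and planner-oriented detection metrics have been studied empirically [4]. We know of no earlier determination of the worst-case effect of a common buffer.

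On the geometric side, two known inequalities bear on the question. The first is Diskant's inequality [5, Section 7.2], [6], which generalizes Bonnesen's planar inequality and was extended to divisors by Boucksom, Favre and Jonsson [7]. It bounds the inradius of one body relative to another. It thereby controls the term of $|K+M|$ that is linear in $K$, and it suffices for the planar case of our coverage theorem. It does not give the sharp bound for the terms of higher order.

The second is the reverse Khovanskii–Teissier inequality of Lehmann and Xiao [8], [9, Lemma 3.3]. It has an algebraic proof by Jiang and Li [10] and a combinatorial proof by Hu and Xiao [11]. Recently, Huh, Michałek, Wang and Xiao [12] placed it in a larger family of correlation inequalities. It controls the terms of all orders and yields the coverage $\alpha/\binom d{\lfloor d/2\rfloor}$, which does not tend to one as $\alpha\to1$. The related Plünnecke–Ruzsa inequalities for convex bodies [13] also give bounds that are linear in $\alpha$, in the special case where $P$ is a Minkowski summand of $G$.

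Theorem 1 has Diskant's nonlinear form at every order. Its proof borrows from [10] the use of two complete intersections of complementary dimensions, together with all their intersection points. Counting sections by their leading exponents goes back to Okounkov (see [14]). We add two steps to this scheme. First, an exponent of higher degree accounts for fewer sections, an effect used at order one in the proofs of Diskant's inequality [5, 7]. Second, a rearrangement identifies the worst set of exponents.

## 3 Buffering Axis-Aligned Boxes

Throughout, $d\ge2$. A *convex body* is a compact convex subset of $\mathbb R^d$ with non-empty interior, and $|\cdot|$ denotes volume. The prediction $P$, the ground truth $G$ and the buffer $M$ are convex bodies.

**Definition 1.** The IoU and the *coverage* of $G$ by $P$ are

$$\mathsf{IoU}(P,G)=\frac{|P\cap G|}{|P\cup G|},\qquad \mathsf{cov}(P,G)=\frac{|P\cap G|}{|G|}.$$

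We have $\mathsf{cov}\ge\mathsf{IoU}$, with equality when $P\subseteq G$. The quantity $1-\mathsf{cov}(P+M,G+M)$ is the fraction of forbidden positions that the planner believes to be free.

We use mixed volumes $V(K_1,\dots,K_d)$ and write $K[j]$ for $j$ copies of $K$. Mixed volumes are non-negative, continuous and translation invariant, and they are monotone and Minkowski linear in each argument [5, Section 5.1]. Writing $v_j(K)=V(K[j],M[d-j])$, we have

$$|K+M|=\sum_{j=0}^d\binom dj v_j(K),\qquad v_0(K)=|M|,\quad v_d(K)=|K|. \tag{1}$$

Let $C=P\cap G$, and assume $|C|>0$. Since $C+M$ lies in both $P+M$ and $G+M$,

$$\mathsf{cov}(P+M,G+M)\ge\frac{|C+M|}{|G+M|},\qquad \mathsf{IoU}(P+M,G+M)\ge\frac{|C+M|}{|P+M|+|G+M|-|C+M|}. \tag{2}$$

**Proposition 1.** *If $P$ and $G$ are axis-aligned boxes, then no buffer decreases their coverage or their IoU.*

*Proof.* We may assume $|C|>0$. An axis-aligned box $R$ with side lengths $a_i$ is a sum of $d$ segments, and a mixed volume with a repeated segment vanishes. Hence

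$$|R+M|=\sum_{J\subseteq\{1,\dots,d\}}c_J\prod_{i\in J}a_i,$$

where the coefficients $c_J\ge0$ depend only on $M$. When we pass from the box $C$ to a box $R\supseteq C$, each product grows by a factor of at most $|R|/|C|$. Thus $|R+M|/|C+M|\le|R|/|C|$. Insert this into (2) for $R=P$ and $R=G$. ∎

## 4 Mathematically Relating the IoU to the Coverage after Buffering

### 4.1 The Question and the Worst-Case Scenario

We now drop the assumption that the two shapes are boxes.

**Question 1.** Assume that $\mathsf{IoU}(P,G)\ge\alpha$, where $\alpha\in(0,1]$. What fraction of $G+M$ is guaranteed to be covered by $P+M$?

The answer is expressed through binomial tails.

**Definition 2.** For $1\le j\le d-1$ and $\rho\in[0,1]$, let

$$\Psi_{d,j}(\rho)=\sum_{i=j}^d\binom di\rho^i(1-\rho)^{d-i}=j\binom dj\int_0^\rho s^{j-1}(1-s)^{d-j}\,ds .$$

This is an increasing bijection of $[0,1]$. Put

$$\varphi_{d,j}(\alpha)=\big(\Psi_{d,j}^{-1}(\alpha)\big)^j,\qquad \varphi_d(\alpha)=\min_{1\le j\le d-1}\varphi_{d,j}(\alpha).$$

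In particular, $\varphi_{d,1}(\alpha)=1-(1-\alpha)^{1/d}$. The probability of at least $j$ successes in $d$ trials lies between $\rho^j$ and $\binom dj\rho^j$, so

$$\alpha\Big/\binom dj\le\varphi_{d,j}(\alpha)\le\alpha. \tag{3}$$

We start with a special case, which will turn out to be the worst one.

**Example 1.** Fix $1\le j\le d-1$ and $\theta\in(0,1]$. Cut a simplex by one hyperplane:

$$G=\{x\in\mathbb R_{\ge0}^d: x_1+\dots+x_d\le1\},\qquad P=G\cap\{x_1+\dots+x_j\le\theta\}.$$

Let $P_\varepsilon$ and $G_\varepsilon$ be the images of $P$ and $G$ under the map that multiplies the first $j$ coordinates by $1/\varepsilon$ and the others by $\varepsilon$. What is their IoU before and after adding a given buffer $M$, as $\varepsilon\to0$?

*(Solution to Example 1)* Let $\pi$ and $\pi'$ be the projections onto the first $j$ and the last $d-j$ coordinates. Over a point of $\pi G$ with coordinate sum $s$, the fiber of $G$ has volume $(1-s)^{d-j}/(d-j)!$. Therefore, for every $\varepsilon$,

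$$\mathsf{IoU}(P_\varepsilon,G_\varepsilon)=\frac{|P|}{|G|}=d!\int_0^\theta\frac{s^{j-1}}{(j-1)!}\cdot\frac{(1-s)^{d-j}}{(d-j)!}\,ds=\Psi_{d,j}(\theta).$$

Now add $M$, and then multiply the first $j$ coordinates by $\varepsilon$, which preserves volume ratios. As $\varepsilon\to0$, the images of $P_\varepsilon+M$ and $G_\varepsilon+M$ converge to $\pi P\times\pi'M$ and $\pi G\times\pi'M$. Since $\pi P=\theta\,\pi G$, we obtain

$$\mathsf{IoU}(P_\varepsilon+M,G_\varepsilon+M)=\mathsf{cov}(P_\varepsilon+M,G_\varepsilon+M)\longrightarrow\theta^j. \qquad ∎$$

For instance, a prediction that misses the tip of a long thin triangle, amounting to 30% of its length, has IoU $0.91$. After buffering, the IoU is close to $0.7$.

### 4.2 The Exact Guarantee

To show that nothing is worse than Example 1, we need a sharp bound on each term of (1). The following theorem provides it, without assuming any containment between the bodies. We write $a_+=\max(a,0)$.

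**Theorem 1 (Diskant inequality of order $j$).** *Let $1\le j\le d-1$ and $n=d-j$. Let $K,L$ be convex bodies, and let $M_1,\dots,M_n$ be compact convex sets with $V(L[j],M_1,\dots,M_n)>0$. Define*

$$\lambda=\left(\frac{V(K[n],L[j])}{|L|}\right)^{1/n},\qquad \rho=\left(\frac{V(K[j],M_1,\dots,M_n)}{V(L[j],M_1,\dots,M_n)}\right)^{1/j}.$$

*Then*

$$\frac{|K|}{|L|}\le j\binom dj\int_0^\rho s^{j-1}(\lambda-s)_+^{\,n}\,ds. \tag{4}$$

*For $\rho\le\lambda$, the right-hand side equals $\sum_{i=j}^d\binom di\rho^i(\lambda-\rho)^{d-i}$.*

The complete proof is in Appendix A.1. The two inequalities of Section 2 relate to (4) as follows.

- For $j=1$, let $r$ be the largest number such that $K$ contains a translate of $rL$. Then $r\le\min(\rho,\lambda)$, and Diskant's inequality [5, 6] states that
$$\frac{|K|}{|L|}\le\lambda^d-(\lambda-r)^d=d\int_0^r(\lambda-s)^{d-1}\,ds. \tag{5}$$
This implies (4) for $j=1$, so the new cases are $j\ge2$.
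- Replacing $(\lambda-s)_+$ by $\lambda$ weakens (4) to $|K|/|L|\le\binom dj\rho^j\lambda^n$. This is the reverse Khovanskii–Teissier inequality.

We can now answer Question 1.

**Theorem 2.** *Let $\alpha\in(0,1]$ and let $M$ be any buffer. If $\mathsf{IoU}(P,G)\ge\alpha$, or merely $\mathsf{cov}(P,G)\ge\alpha$, then*

$$\mathsf{cov}(P+M,G+M)\ge\varphi_d(\alpha).$$

*For every $d$, $\alpha$ and $M$, this constant is best possible, even among polytopes $P\subseteq G$.*

*Proof.* We first specialize Theorem 1 to nested bodies, then sum over the orders $j$, and finally show tightness.

Let $K\subseteq L$ and $M_1=\dots=M_n=M$. By monotonicity, $\lambda\le1$ and $\rho\le1$. The right-hand side of (4) increases with $\lambda$, so

$$\frac{|K|}{|L|}\le\Psi_{d,j}\!\left(\Big(\frac{v_j(K)}{v_j(L)}\Big)^{1/j}\right),\qquad\text{that is,}\qquad \frac{v_j(K)}{v_j(L)}\ge\varphi_{d,j}\!\left(\frac{|K|}{|L|}\right). \tag{6}$$

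Apply this to $K=C=P\cap G$ and $L=G$. Since $|C|/|G|\ge\alpha$, we get $v_j(C)\ge\varphi_d(\alpha)\,v_j(G)$ for $1\le j\le d-1$. The same holds for $j=0$ and $j=d$, because $\varphi_d(\alpha)\le\alpha\le1$ by (3). Summing with (1) gives $|C+M|\ge\varphi_d(\alpha)\,|G+M|$, and (2) yields the bound.

For tightness, use Example 1 with an index $j$ attaining the minimum in Definition 2 and with $\theta=\Psi_{d,j}^{-1}(\alpha)$. ∎

**Remark 1.** Equality in (4) occurs for every $j$ and all $0<\rho\le\lambda$. Take $K=P$ and $L=G$ from Example 1, and let each $M_i$ be the unit cube in the last $n$ coordinates. Then $V(K[j],M_1,\dots,M_n)$ is a fixed multiple of the $j$-dimensional volume of $\pi K$, so $\rho=\theta$. Moreover, $|K|/|L|=\Psi_{d,j}(\theta)$ and $\lambda\le1$. Hence (4) forces $\lambda=1$ and holds with equality. Scaling $K$ gives all other pairs $(\rho,\lambda)$.

## 5 Connecting the Coverage with the IoU after Buffering

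For nested shapes, Theorem 2 already gives the exact worst-case IoU. In general, each shape sticks out of the other, and applying Theorem 2 twice loses a factor of up to two. We show that in 2D and 3D the non-nested pairs are no worse than the nested ones. The following lemma handles the term of order one in every dimension.

**Lemma 1.** *Let $\mathsf{IoU}(P,G)\ge\alpha>0$, $C=P\cap G$ and $\beta=1-(1-\alpha)^{1/d}$. Then*

$$v_1(C)\ge\beta\,\big(v_1(P)+v_1(G)-v_1(C)\big).$$

*Proof.* Since $\beta$ increases with $\alpha$, we may take $\alpha=\mathsf{IoU}(P,G)$. The interiors of $P$ and $G$ meet, so both sides are continuous in $(P,G)$. We may therefore assume that $P$ and $G$ are polytopes.

Let $H$ be the convex hull of $P\cup G$, and let $h_K$ denote the support function of $K$. Each facet of $C$ lies in a facet of $P$ or of $G$. Its outer normal $u$ thus satisfies $h_C(u)=\min(h_P(u),h_G(u))$. As $h_H=\max(h_P,h_G)$, we have

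$$h_P(u)+h_G(u)=h_H(u)+h_C(u)\quad\text{for every facet normal }u\text{ of }C. \tag{7}$$

Recall that $V(C[d-1],K)=\frac1d\sum_u h_K(u)A_u$, where $A_u$ is the area of the facet of $C$ with unit normal $u$. By (7) and monotonicity,

$$V(C[d-1],H)=V(C[d-1],P)+V(C[d-1],G)-|C|\le|P|+|G|-|C|=\frac{|C|}{\alpha}.$$

Now apply (5) to $K=C$ and $L=H$. Here $r\le\lambda\le1$, so $0\le\lambda-s\le\lambda(1-s)$ on $[0,r]$. Since $\lambda^{d-1}|H|=V(C[d-1],H)$, we obtain

$$|C|\le V(C[d-1],H)\,\big(1-(1-r)^d\big)\le\frac{|C|}{\alpha}\big(1-(1-r)^d\big).$$

Hence $r\ge\beta$, and so $\beta H+z\subseteq C$ for some vector $z$. By (7), every facet normal $u$ of $C$ satisfies

$$\beta\big(h_P(u)+h_G(u)\big)+\langle z,u\rangle\le(1+\beta)\,h_C(u).$$

A polytope is the intersection of its facet half-spaces, so $\beta(P+G)+z\subseteq(1+\beta)C$. Applying the monotone and Minkowski linear functional $v_1$ proves the lemma. ∎

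**Theorem 3.** *Let $\mathsf{IoU}(P,G)\ge\alpha>0$ and let $M$ be any buffer.*

*(a) If $d=2$ or $d=3$, then*

$$\mathsf{IoU}(P+M,G+M)\ge1-(1-\alpha)^{1/d}=\varphi_d(\alpha),$$

*and this is best possible for every $\alpha$ and $M$.*

*(b) For each $d\ge4$, the statement in (a) holds for all $\alpha$ sufficiently close to $1$, and its inequality fails for all sufficiently small $\alpha$.*

*(c) For all $d$, $\alpha$ and $M$, the infimum of $\mathsf{IoU}(P+M,G+M)$ lies between $\varphi_d(\alpha)/(2-\varphi_d(\alpha))$ and $\varphi_d(\alpha)$.*

*Proof.* Let $\beta=1-(1-\alpha)^{1/d}$ and

$$q_j=\frac{v_j(C)}{v_j(P)+v_j(G)-v_j(C)}.$$

By (1) and (2), the IoU after buffering is at least $\min_j q_j$. We have $q_0=1$ and $q_d\ge\alpha\ge\beta$, and Lemma 1 gives $q_1\ge\beta$. Applying (6) to $C\subseteq P$ and to $C\subseteq G$ gives

$$q_j\ge\frac{\varphi_{d,j}(\alpha)}{2-\varphi_{d,j}(\alpha)}\qquad(1\le j\le d-1). \tag{8}$$

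Together with Example 1, this proves (c). Whenever the lower bound $\beta$ is valid, Example 1 also shows that it is best possible and equals $\varphi_d(\alpha)$, because $\varphi_d(\alpha)\le\varphi_{d,1}(\alpha)=\beta$.

For (a), only $q_2$ in dimension $3$ remains to be bounded. Write $v_2(P)/v_2(C)=1+\delta_P=t^2$ with $t\ge1$. Since $\Psi_{3,2}(\rho)=3\rho^2-2\rho^3$, inequality (6) gives $|P|/|C|\ge t^3/(3t-2)$. Equivalently,

$$\frac{|P|}{|C|}-1\ge\frac{(t-1)^2(t+2)}{3t-2}=\frac{\delta_P^2}{Q},\qquad Q=\frac{(t+1)^2(3t-2)}{t+2}=3\delta_P+6-\Big(2t+\frac8{t+2}\Big).$$

The last bracket is increasing for $t\ge1$ and equals $14/3$ at $t=1$. Hence $Q\le3\delta_P+4/3$. Define $\delta_G$ in the same way and put $\delta=\delta_P+\delta_G$, so that $q_2=1/(1+\delta)$. The Cauchy–Schwarz inequality now yields

$$\frac1\alpha-1\ge\frac{|P|+|G|}{|C|}-2\ge\frac{\delta_P^2}{3\delta_P+\frac43}+\frac{\delta_G^2}{3\delta_G+\frac43}\ge\frac{\delta^2}{3\delta+\frac83}\ge\frac{\delta^3}{(1+\delta)^3-\delta^3}.$$

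This rearranges to $\alpha\le1-(1-q_2)^3$, that is, $q_2\ge\beta$.

For (b), note that $1-\Psi_{d,j}(\rho)\ge(1-\rho)^{d-j+1}$, since failure in the first $d-j+1$ trials leaves fewer than $j$ successes. Thus $1-\varphi_{d,j}(\alpha)\le j(1-\alpha)^{1/(d-j+1)}$. By (8),

$$1-q_j\le2d\,(1-\alpha)^{1/(d-1)}\qquad(2\le j\le d-1),$$

which is at most $(1-\alpha)^{1/d}$ when $\alpha$ is close to $1$. On the other hand, as $\alpha\to0$ we have $\varphi_{d,2}(\alpha)\sim\alpha/\binom d2$ and $\beta\sim\alpha/d$. For $d\ge4$ we have $\binom d2>d$, so Example 1 with $j=2$ violates the inequality in (a). ∎

## 6 Evaluation

Table 1 compares the exact guarantee with the bound $\alpha/\binom d{\lfloor d/2\rfloor}$ obtained from the reverse Khovanskii–Teissier inequality. All entries are rounded values of the formulas.

**Table 1.** The worst-case coverage $\varphi_d(\alpha)$, with the reverse Khovanskii–Teissier bound in parentheses. A star marks a minimum attained at $j=2$. All other minima are attained at $j=1$.

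| | $\alpha=0.5$ | $\alpha=0.7$ | $\alpha=0.9$ |
|---|---|---|---|
| $d=2$ | 0.293 (0.250) | 0.452 (0.350) | 0.684 (0.450) |
| $d=3$ | 0.206 (0.167) | 0.331 (0.233) | 0.536 (0.300) |
| $d=4$ | 0.149\* (0.083) | 0.258\* (0.117) | 0.438 (0.150) |
| $d=6$ | 0.070\* (0.025) | 0.130\* (0.035) | 0.260\* (0.045) |

We make three observations.

1. In 3D, an IoU of $0.9$ allows the planner to regard 46% of the forbidden positions as free. For axis-aligned boxes, Proposition 1 limits this share to 10%.
2. Theorem 2 can be inverted. Coverage $\gamma$ after buffering is guaranteed if and only if $\alpha\ge\max_j\Psi_{d,j}(\gamma^{1/j})$. For $\gamma=0.9$, this requires an IoU of $0.99$ in 2D and $0.999$ in 3D.
3. The earlier bound is asymptotically exact as $\alpha\to0$, but it has the wrong exponential rate in $d$. It behaves like $2^{-d+o(d)}$, whereas for fixed $\alpha\in(0,1)$ we have (Appendix A.2)
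$$\varphi_d(\alpha)=\exp\big(-d/e+O(\sqrt d)\big),\qquad e^{-1/e}\approx0.692. \tag{9}$$

## 7 Concluding Remarks

We determined how much of the region forbidden to a planner is covered under an IoU guarantee on a convex object. Axis-aligned boxes lose nothing, while the worst case is a simplex cut by one hyperplane. The analysis led to a sharp Diskant inequality of every order.

Two questions remain open. (a) For $d\ge4$ and general $\alpha$, we know the worst-case IoU of non-nested pairs only within a factor of two. We expect it to equal $\varphi_d(\alpha)$, but have not proved this. (b) Our worst cases are thin in some directions compared with the buffer. The bounds remain valid for restricted classes, such as rotated boxes or objects of a minimum thickness, but need not be tight there.

## A Appendix

### A.1 Proof of Theorem 1

We work over $\mathbb C$. Besides Bertini's theorem, we use three standard facts.

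- **(F1)** Given finitely many rational polytopes in $\mathbb R^d$, there is a smooth projective toric variety on which they correspond to nef $\mathbb Q$-divisors. The intersection numbers of these divisors are $d!$ times the mixed volumes of the polytopes [15, Section 5.4].
- **(F2)** For an ample divisor $D$ on a projective variety $W$ of dimension $k$, asymptotic Riemann–Roch gives $h^0(W,mD)=(D^k)\,m^k/k!+O(m^{k-1})$.
- **(F3)** On an irreducible projective variety $W$ of dimension $k$, let $\mathrm{vol}_W(D)=\limsup_m k!\,h^0(W,mD)/m^k$. For $\mathbb Q$-divisors $D,D'$ of positive volume, $\mathrm{vol}_W(D+D')^{1/k}\ge\mathrm{vol}_W(D)^{1/k}+\mathrm{vol}_W(D')^{1/k}$ [14, Corollary 4.12].

**Reduction.** Both sides of (4) are continuous in the data, and the inequality is unaffected by rescaling any one of $K,L,M_1,\dots,M_n$. We approximate the sets by rational polytopes, apply (F1), add a small rational multiple of an ample divisor to each divisor, and rescale. It then suffices to prove the following statement.

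*Let $X$ be a smooth irreducible projective variety of dimension $d=j+n$, where $j,n\ge1$. Let $K,L,M_1,\dots,M_n$ be very ample divisors on $X$, and put*

$$N=(L^j\cdot M_1\cdots M_n),\qquad \rho^j=\frac{(K^j\cdot M_1\cdots M_n)}{N},\qquad \lambda^n=\frac{(K^n\cdot L^j)}{(L^d)}.$$

*Then*

$$\frac{(K^d)}{d!}\le(L^d)\int_0^\rho\frac{s^{j-1}}{(j-1)!}\cdot\frac{(\lambda-s)_+^n}{n!}\,ds. \tag{10}$$

Indeed, $d!/((j-1)!\,n!)=j\binom dj$. We do not assume that $X$ is toric. The same limiting argument therefore gives (10) for all nef divisors on $X$ with $(L^d)>0$ and $N>0$.

We sort the sections of $mK$ by a leading exponent. We then bound the number of exponents in terms of $\rho$, and the number of sections per exponent in terms of $\lambda$.

**Step 1: Leading exponents.** Choose general sections $f_1,\dots,f_j\in H^0(X,L)$. By Bertini's theorem, they cut out transversally a smooth irreducible subvariety $Y$ of dimension $n\ge1$. Let $\mathcal I$ be its ideal sheaf. For $x\in\mathbb Z_{\ge0}^j$, write $|x|=x_1+\dots+x_j$ and $f^x=f_1^{x_1}\cdots f_j^{x_j}$. Order these exponents first by $|x|$ and then lexicographically.

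The $f_i$ form a regular sequence along $Y$. Hence $\mathcal I^t/\mathcal I^{t+1}$ is a direct sum of copies of $\mathcal O_Y(-tL)$, one for each monomial $f^x$ with $|x|=t$. A non-zero section $\sigma\in H^0(X,mK)$ vanishes to some finite order $t$ along $Y$. Its class modulo $\mathcal I^{t+1}$ is uniquely of the form

$$\sum_{|x|=t}g_xf^x,\qquad g_x\in H^0(Y,mK-tL).$$

Let $\nu(\sigma)$ be the smallest $x$ with $g_x\ne0$, and call this $g_x$ the *leading coefficient* of $\sigma$. Let $S_m$ be the set of values of $\nu$ on the non-zero sections of $mK$.

The sections with $\nu\ge x$, together with $0$, form a subspace. On it, the map $\sigma\mapsto g_x$ is linear, and its kernel consists of $0$ and the sections with $\nu>x$. Thus $S_m$ is finite, and

$$h^0(X,mK)\le\sum_{x\in S_m}b_m(|x|),\qquad\text{where } b_m(t)=h^0(Y,mK-tL). \tag{11}$$

**Step 2: The number of exponents.** For every $m$ and every $x\in S_m$, fix a section $\sigma_{m,x}\in H^0(X,mK)$ with $\nu(\sigma_{m,x})=x$. Since $Y$ is irreducible, the zero set of each leading coefficient has dimension at most $n-1$. A general intersection of $n$ very ample divisors avoids such a set.

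There are only countably many of these sets. We can therefore choose very general members of $|M_1|,\dots,|M_n|$ whose intersection $Z$ has the following properties:

- $Z$ is smooth of dimension $j$;
- $Z$ meets $Y$ transversally, in $N$ points $p_1,\dots,p_N$;
- no leading coefficient of any $\sigma_{m,x}$ vanishes at any $p_i$.

Trivialize the line bundles near each $p_i$. By transversality, $f_1,\dots,f_j$ are local coordinates on $Z$ at $p_i$. By the third property, the smallest monomial in the Taylor series of $\sigma_{m,x}|_Z$ at $p_i$ is $f^x$.

Since $K$ is very ample, products of $N-1$ of its sections give $\tau_1,\dots,\tau_N\in H^0(X,(N-1)K)$ with $\tau_i(p_i)\ne0$ and $\tau_k(p_i)=0$ for $k\ne i$. We claim that, for fixed $m$, the sections

$$(\tau_i\,\sigma_{m,x})|_Z\in H^0\big(Z,(m+N-1)K\big),\qquad 1\le i\le N,\quad x\in S_m,$$

are linearly independent.

Consider a non-trivial linear combination with coefficients $c_{i,x}$. Choose $(i,x)$ with $c_{i,x}\ne0$ and $x$ as small as possible, and expand at $p_i$. The terms with an exponent $x'>x$ contain only monomials larger than $f^x$. The terms $\tau_k\sigma_{m,x}$ with $k\ne i$ vanish to order greater than $|x|$. Only $c_{i,x}\tau_i\sigma_{m,x}$ contributes to the coefficient of $f^x$, and its contribution is non-zero. This proves the claim.

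Applying (F2) on $Z$, we obtain

$$\#S_m\le\frac1N\,h^0\big(Z,(m+N-1)K\big)=\frac{(\rho m)^j}{j!}+O(m^{j-1}). \tag{12}$$

**Step 3: Rearrangement.** For an integer $T\ge0$, there are $\binom{T+j}{j}\ge T^j/j!$ exponents with $|x|\le T$. By (12), we can choose integers $T_m=\rho m+O(1)$ such that at least $\#S_m$ exponents satisfy $|x|\le T_m$.

The function $b_m(t)$ is non-increasing in $t$, because multiplication by a non-zero section of $L|_Y$ is injective. The sum in (11) can therefore only grow if we replace $S_m$ by the set of all exponents with $|x|\le T_m$. This gives

$$h^0(X,mK)\le\sum_{t=0}^{T_m}\binom{t+j-1}{j-1}\,b_m(t). \tag{13}$$

**Step 4: The number of sections per exponent.** By (F2), $\mathrm{vol}_Y(L)=(L^d)$ and $\mathrm{vol}_Y(K)=\lambda^n(L^d)$. Let $s'>0$ be rational. If $\mathrm{vol}_Y(K-s'L)>0$, we apply (F3) to $K=(K-s'L)+s'L$ and obtain

$$\mathrm{vol}_Y(K-s'L)\le(L^d)\,(\lambda-s')_+^n .$$

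If the volume is zero, this bound is trivial.

From now on, let $m\to\infty$ through the factorials. Fix a real $s>0$ and a rational $s'\in(0,s)$. For large $m$, the number $s'm$ is an integer and $b_m(\lfloor sm\rfloor)\le h^0(Y,m(K-s'L))$. Taking the upper limit and then letting $s'\uparrow s$ gives

$$\limsup_m\frac{b_m(\lfloor sm\rfloor)}{m^n}\le(L^d)\,\frac{(\lambda-s)_+^n}{n!}. \tag{14}$$

**Step 5: Passing to the limit.** Divide (13) by $m^d$ and write the sum as an integral:

$$\frac{h^0(X,mK)}{m^d}\le\int_0^{(T_m+1)/m}\frac1{m^{j-1}}\binom{\lfloor sm\rfloor+j-1}{j-1}\cdot\frac{b_m(\lfloor sm\rfloor)}{m^n}\,ds .$$

The left-hand side tends to $(K^d)/d!$ by (F2). On the right, the upper limit of integration tends to $\rho$, and the first factor tends to $s^{j-1}/(j-1)!$. The integrands are uniformly bounded, since $b_m(t)\le b_m(0)=O(m^n)$. The reverse Fatou lemma and (14) now give (10). ∎

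### A.2 Proof of Equation (9)

Fix $\alpha\in(0,1)$. The number $\rho_j=\Psi_{d,j}^{-1}(\alpha)$ is the $\alpha$-quantile of the $\mathrm{Beta}(j,d-j+1)$ distribution. This distribution has mean $\mu_j=j/(d+1)$ and variance at most $\mu_j^2/j$. By Chebyshev's inequality,

$$|\rho_j/\mu_j-1|\le c/\sqrt j,\qquad c=\min(\alpha,1-\alpha)^{-1/2}.$$

For $j\ge4c^2$, it follows that

$$\ln\varphi_{d,j}(\alpha)=j\ln\rho_j=(d+1)\,\mu_j\ln\mu_j+O(\sqrt d).$$

The function $\mu\ln\mu$ has its minimum $-1/e$ at $\mu=1/e$. Hence the minimum over these $j$ is $-d/e+O(\sqrt d)$. For $j<4c^2$, inequality (3) gives $\varphi_{d,j}(\alpha)\ge\alpha\,d^{-4c^2}$, so these indices do not attain the minimum when $d$ is large. ∎
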